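# Where to Stop Annealing: Sharp Thresholds for Bregman Clustering of Exponential Family Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman power $k$-means sends a power $s$ to $-\infty$ in order to solve the hard clustering problem matched to an exponential family. We ask whether this limit is the right target, and begin by computing what hard clustering gains from splitting data that contain no clusters. For independent infinitely divisible features, in any dimension, cells of probabilities $a$ and $1-a$ gain at most $\log a\,\log(1-a)$. Poisson data attain this bound. A refinement of the inequality yields an all-or-nothing transition for balanced mixtures of two components. For sparse counts, the optimal population hard clustering is asymptotically Bayes optimal above an explicit separation, and asymptotically independent of the labels below it. Stopping at a finite power repairs the failure. At every positive separation, the true components are recovered exactly when $|s|$ is asymptotic to the Bregman information of the data.

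## 1. Introduction and Background

Center-based clustering represents data by a few centers and charges each observation its dissimilarity to the nearest one. Banerjee et al. (2005) showed that every regular exponential family has a matched Bregman divergence, under which Lloyd's algorithm keeps its simple form. The resulting objective has poor local minima. To avoid them, Vellal, Chakraborty and Xu (2022), building on Xu and Lange (2019), replace the minimum by a power mean and gradually send the power to $-\infty$.

This strategy presumes that the global optimum of hard clustering is worth reaching. Hard assignment is known to favor balanced cells (Kearns et al., 1997) and to bias the centers (Bryant and Williamson, 1978). Recent work on Gaussian data studies the centers it produces from noise (Balanov et al., 2024), quantifies its bias as a zero-temperature limit of likelihood fitting (Serov et al., 2026), and shows that Lloyd's algorithm can freeze in high-dimensional samples (Lederman et al., 2026). Yet for two balanced spherical Gaussians, the optimal population *partition* is the Bayes partition at every separation.

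We show that this last property fails completely for count data, and we locate the failure exactly. A real cluster has to compete against the best split of pure noise, so the first task is to evaluate that split. The best dimension-free bound we know from earlier work is its entropy, which follows as in the entropic proof of Chang's inequality (Impagliazzo et al., 2014). We replace this bound by the sharp one for infinitely divisible families. We then determine when the real cluster wins, and identify the finite power at which it always does.

We first fix notation.

**Exponential families.** Let $P_0$ be a product law on $\mathbb R^p$. Its $l$th factor belongs to a regular one-parameter natural exponential family and has mean $\mu_l$ and variance $v_l>0$. Write $\xi=X-\mu$ and
$$\psi_l(u)=\log \mathbb E_0e^{u\xi_l},\qquad \psi(t)=\sum_l\psi_l(t_l),\qquad L_t=\langle t,\xi\rangle-\psi(t).$$
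The family consists of the tilts $P_t=e^{L_t}P_0$ with $\psi(t)<\infty$, and centers range over their means.

**Bregman divergences.** For differentiable $f$, convex or not, put $d_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The matched divergence is generated by the convex conjugate $\phi(x)=\psi^*(x-\mu)$. If $\theta$ is the mean of $P_t$, then
$$d_\phi(X,\theta)=\phi(X)-L_t. \tag{1}$$
The *Bregman information* of $X$ is $I_\phi(X)=\mathbb E\,d_\phi(X,\mathbb EX)$.

**Power means.** Let $M_s(y_1,y_2)=\big((y_1^s+y_2^s)/2\big)^{1/s}$ and $M_{-\infty}=\min$. With two centers, the population objective of Bregman power $k$-means is
$$f_s(\Theta)=\mathbb E\,M_s\big(d_\phi(X,\theta_1),d_\phi(X,\theta_2)\big).$$

## 2. Bregman Clustering of Pure Noise

A *split* is a random variable $F\in[0,1]$, read as membership in the first cluster. Let $a=\mathbb EF$. By (1), replacing the single center $\mu$ with the best two centers for $F$ lowers the cost by the *gain*
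$$
\begin{aligned}
G(F)&=\sup_{t,t'}\mathbb E\big[FL_t+(1-F)L_{t'}\big]\\
&=\sum_l\left\{a\,\psi_l^*\Big(\frac{\mathbb E[F\xi_l]}{a}\Big)+(1-a)\,\psi_l^*\Big(\frac{\mathbb E[(1-F)\xi_l]}{1-a}\Big)\right\}.
\end{aligned}\tag{2}
$$
Hard clustering maximizes $G$. We write $G_0$ for the gain when $X\sim P_0$, so that there are no clusters. Let $H$ be the binary entropy, let $\mathrm{kl}(h\|a)$ be the binary relative entropy, and put
$$U(a)=\log a\,\log(1-a),\qquad U(0)=U(1)=0.$$

**Theorem 2.1.** *If the coordinates of $P_0$ are infinitely divisible, then every split $F=F(X)$ with $0<a<1$ satisfies*
$$G_0(F)\le U(a)\le\log^2 2 .$$
*For Poisson coordinates, $G_0(F)=U(a)$ if and only if $F$ or $1-F$ is the indicator of $\{X_l=0\text{ for all }l\in R\}$ for some set $R$.*

The theorem covers the Gaussian, Poisson, Gamma and negative binomial families. For Poisson coordinates, the identity $\mathbb E[X_lF(X)]=\mu_l\mathbb EF(X+e_l)$ puts it in the form
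$$G_0(F)=\sum_l\mu_l\,\mathrm{kl}\big(\mathbb EF(X+e_l)\,\|\,a\big)\le\log a\,\log(1-a). \tag{3}$$
So the best split of sparse Poisson noise asks whether any count occurs in a group of features with total mean $\log2$.

*Table 1. Largest gain from pure noise over all dimensions and parameters, with the thresholds derived in Section 3.*

| Family | Largest gain | Optimal split | Critical separation |
|---|---|---|---|
| Gaussian | $1/\pi\approx0.318$ | a half-space | $0$ |
| Poisson | $\log^22\approx0.480$ | a group of counts vanishes | $\approx0.689$ |
| Bernoulli | $\log2\approx0.693$ | one coordinate | $\approx1.016$ |

When clusters are present, a split could draw partly on signal and partly on noise. The next result controls such hybrids. For $V\in\{H,U\}$, call an integrable random variable $W$ *$V$-dominated* if $|\mathbb E[fW]|\le V(\mathbb Ef)$ for every $f=f(W)\in[0,1]$.

**Theorem 2.2.** *Let $X\sim P_0$. Take $V=H$, or take $V=U$ if the coordinates are infinitely divisible. If $W$ is $V$-dominated and independent of $X$, then every split with $0<a<1$ satisfies*
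$$\frac{G_0(F)}{V(a)}+\left(\frac{\mathbb E[FW]}{V(a)}\right)^2\le1 .$$

The proofs are in Appendix A. They interpolate along the Poisson semigroup, in the manner of Bakry and Ledoux (1996) and Chafaï (2006). The main new ingredient is a two-point inequality for $U$.

## 3. Theoretical Analysis of Mixtures

Let the label $Y$ be a uniform random sign, and let $X\sim P_{Yg}$ given $Y$. All objects may depend on $p$, and limits are taken as $p\to\infty$. We impose a regularity condition and assume that the signal is spread over many features.

**A1.** There is $c_0>0$, independent of $l$ and $p$, such that $\psi_l$ is finite and $|\psi_l'''|\le v_l/c_0$ on $[-c_0,c_0]$.

**A2.** $\max_l(1+v_l)g_l^2\to0$ and $\sum_lv_lg_l^2\to\Delta^2$, where $0<\Delta<\infty$.

A1 holds for all Gaussian, Poisson and binomial coordinates, and for Gamma coordinates of bounded scale. In particular, means may approach zero.

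The misclassification rate of a split, up to relabeling, is $\mathrm{err}(F)=\frac12-|\mathbb E[FY]|$. The Bayes error tends to $\Phi(-\Delta)$, where $\Phi$ is the distribution function of a standard normal variable $N$. Put $m(\Delta)=\mathbb E|\Delta+N|$, which increases strictly with $|\Delta|$.

**Theorem 3.1.** *Assume A1–A2, and let $F=F(X)$ be splits with $G(F)\ge\sup G-o(1)$. Put $\gamma=\log^22$ if the coordinates are infinitely divisible, and $\gamma=\log2$ otherwise.*

*(a) If $m(\Delta)^2>2\gamma$, then $\mathrm{err}(F)\to\Phi(-\Delta)$. For Gaussian coordinates this holds for every $\Delta>0$.*

*(b) Suppose that the coordinates are Poisson and some set $R$ has $\sum_{l\in R}\mu_l\to\log2$, or that they are Bernoulli and one of them has $\mu_l\to1/2$. If $m(\Delta)^2<2\gamma$, then $\mathrm{err}(F)\to1/2$.*

**Remark.** For sparse counts, the limiting error jumps from about $24.5\%$ to $50\%$ as $\Delta$ falls through the critical value near $0.689$. The model is correctly specified and the objective is the population one, so the failure cannot be attributed to sampling error or to local minima.

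**The right power.** We next show that an intermediate objective does not share this defect. We need one further condition.

**A3.** $I_\phi(X)/\log p\to\infty$.

Say that centers with tilts $t_1,t_2$ *recover the components* if, after relabeling, $P_{t_1}-P_g$ and $P_{t_2}-P_{-g}$ tend to zero in total variation.

**Theorem 3.2.** *Assume A1–A3. Let $s\in[-\infty,0)$ satisfy $|s|/I_\phi(X)\to\beta\in[0,\infty]$, and let $f_s(\Theta)\le\inf f_s+o(1)$.*

*(a) If $\beta=1$, then for every $\Delta>0$ the centers recover the components, and the nearest-center split has error tending to $\Phi(-\Delta)$.*

*(b) If $\beta\neq1$, the centers do not recover the components along any subsequence.*

*(c) If $\beta=\infty$, Theorem 3.1 applies to the nearest-center split.*

The idea is that in high dimension the power mean acts as the soft minimum of deterministic annealing (Rose et al., 1990), at inverse temperature $\beta$. At $\beta=1$ this is the negative mixture log-likelihood, up to a term free of the centers. Both theorems are proved in Appendix B.

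## 4. An Example with Sparse Counts

Consider documents over a vocabulary of $p$ words. Given the topic $Y$, let word $l$ have a Poisson count with mean
$$p^{-1/2}\exp\big(0.6\,(-1)^l\,Yp^{-1/4}\big).$$
Documents have about $\sqrt p$ words, and A1–A3 hold with $\Delta=0.6$ and $I_\phi(X)\sim\frac12\sqrt p\log p$. The Bayes error tends to about $27\%$.

Splitting by the Bayes rule gains $m(0.6)^2/2\approx0.439$. Choosing any $\lfloor\sqrt p\log2\rfloor$ words and asking whether one of them appears gains about $0.480$. By Theorem 3.1, every asymptotically optimal hard clustering has error tending to $50\%$. By Theorem 3.2, minimizing $f_s$ at $s=-\frac12\sqrt p\log p$ recovers both topics and attains the Bayes error.

## 5. Discussion

For overlapping exponential family clusters, a finite power can be statistically better than the hard clustering limit it was introduced to approximate. The stopping value $s=-I_\phi(X)$ requires no knowledge of the labels or the separation, since $I_\phi(X)$ is the average divergence to the grand mean.

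Our results concern global optima of the population objective with two balanced components. They do not describe finite samples, or the path of the majorization-minimization iterates, which might remain at an informative local minimum after it ceases to be global. For Gamma data, Theorem 3.1(a) gives a sufficient separation, but we have not determined the exact threshold. The analogue of Theorem 2.1 for more than two cells is also open.

## References

- Allman, E., Matias, C., and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.
- Balanov, A., Bendory, T., and Huleihel, W. (2024). Confirmation bias in Gaussian mixture models. arXiv:2408.09718.
- Banerjee, A., Merugu, S., Dhillon, I., and Ghosh, J. (2005). Clustering with Bregman divergences. *JMLR* 6.
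- Bryant, P. and Williamson, J. (1978). Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* 65.
- Chafaï, D. (2006). Binomial-Poisson entropic inequalities and the M/M/∞ queue. *ESAIM Probab. Stat.* 10.
- Impagliazzo, R., Moore, C., and Russell, A. (2014). An entropic proof of Chang's inequality. *SIAM J. Discrete Math.* 28.
- Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific J. Math.* 13.
- Kearns, M., Mansour, Y., and Ng, A. (1997). An information-theoretic analysis of hard and soft assignment methods for clustering. *UAI*.
- Lederman, R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A., and Bendory, T. (2026). The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.
- Rose, K., Gurewitz, E., and Fox, G. (1990). Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.* 65.
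- Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press.
- Serov, V., Balanov, A., and Bendory, T. (2026). The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448.
- Topsøe, F. (2001). Bounds for entropy and divergence for distributions over a two-element set. *J. Inequal. Pure Appl. Math.* 2.
- Vellal, A., Chakraborty, S., and Xu, J. (2022). Bregman power k-means for clustering exponential family data. *ICML*.
- Xu, J. and Lange, K. (2019). Power k-means clustering. *ICML*.

## Appendix A. Proofs of the Results in Section 2

We begin with three lemmas.

**Lemma A.1.** *The functions $2U-H$ and $U$ are concave. For $0<a<1$,*
$$2\min(a,1-a)\le\frac{H(a)}{\log2}\le\frac{U(a)}{\log^22}\le2\sqrt{a(1-a)},$$
*and the last inequality is strict unless $a=1/2$.*

*Proof.* The function
$$w(x)=\frac{-x\log x}{1-x}=\int_0^1\frac{x\,du}{u+(1-u)x}$$
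is concave, and differentiation gives $U''/H''=2-w(x)-w(1-x)$. On $(0,1/2]$ this ratio therefore decreases from $1$ to $2-2\log2$, a number between $1/2$ and $\log 2$. By symmetry, $2U-H$ and $U$ are concave.

The first inequality follows from concavity of $H$. The second is due to Topsøe (2001). To verify it, note that $U-H\log2$ is concave and then convex on $[0,1/2]$, vanishes at both ends, and has zero derivative at $1/2$.

For the third, write $U(a)/\sqrt{a(1-a)}=k(a)k(1-a)$, where $k(x)=y/\sinh y$ and $y=-\frac12\log x$. The function $\log(\sinh y/y)$ is convex and strictly increasing for $y>0$, and $y$ is strictly convex in $x$. Hence $k$ is strictly log-concave. The product has its unique maximum, $2\log^22$, at $a=1/2$. ∎

**Lemma A.2 (two-point inequality).** *For $a,b,h\in(0,1)$, define*
$$c(a,b)=\frac{\mathrm{kl}(b\|a)+d_U(b,a)}{U(a)},\qquad r=1+\frac{(b-a)(h-a)}{a(1-a)},$$
$$q(a,b,h)=r-1-\log r-c(a,b)\,\mathrm{kl}(h\|a).$$
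*Then $q\ge0$, with equality only if $b=a$ or $h=a$. Moreover, for $h'\in(0,1)$ and real $z,z'$, the functions $K(a,h)=\mathrm{kl}(h\|a)$ and $Q(a,z)=z^2/U(a)$ satisfy*
$$d_K\big((b,h'),(a,h)\big)\ge c(a,b)K(a,h)+q(a,b,h),$$
$$d_Q\big((b,z'),(a,z)\big)\ge c(a,b)Q(a,z).$$

*Proof.* Note that $r=bh/a+(1-b)(1-h)/(1-a)>0$. The claim about $q$ is immediate if $b=a$ or $c=c(a,b)\le0$. Assume otherwise, and view $q$ as a function of $h\in[0,1]$.

We first check the endpoints. Substituting $U'(a)=\frac{\log(1-a)}a-\frac{\log a}{1-a}$ gives
$$-\log(1-a)\,q(1)=\log b\,\log\frac{1-a}{1-b}-\frac{b-a}{1-a}\log a-\mathrm{kl}(b\|a).$$
The right side vanishes at $a=b$. Its derivative in $a$ is
$$\frac{1-b}{1-a}\left(\frac{-\log b}{1-b}-\frac{-\log a}{1-a}\right).$$
This has the sign of $a-b$, because $-\log x/(1-x)$ is strictly decreasing. Thus $q(1)>0$. The symmetry $(a,b,h)\mapsto(1-a,1-b,1-h)$ gives $q(0)>0$.

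Next, $q''$ has the sign of the strictly concave quadratic $(\partial_hr)^2h(1-h)-cr^2$. So $\{q''>0\}$ is an open interval, and $q$ is concave on either side of it. We have $q(a)=q'(a)=0$. If $a$ were outside the interval, concavity would force $q(0)\le0$ or $q(1)\le0$. Hence $a$ is inside, and $q>0$ on the closure of the interval except at $a$. Concavity extends positivity to the two outer pieces.

The bound on $d_K$ follows from the identity
$$d_K\big((b,h'),(a,h)\big)=\mathrm{kl}\big(h'\,\|\,bh/(ar)\big)+r-1-\log r .$$
Finally, minimizing over $z'$ gives $d_Q\ge-Q(a,z)\,d_U(b,a)/U(a)$. Since $\mathrm{kl}(b\|a)=-d_H(b,a)$, concavity of $2U-H$ says precisely that $-d_U(b,a)\ge\mathrm{kl}(b\|a)+d_U(b,a)$. ∎

**Lemma A.3.** *Let $Y$ be a uniform sign independent of $N$, and let $Z=\Delta Y+N$ with $\Delta\in\mathbb R$. For $V\in\{H,U\}$ and $\gamma=V(1/2)$, both $2\gamma Y$ and $2\gamma Z/m(\Delta)$ are $V$-dominated.*

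*Proof.* By Lemma A.1 it suffices to take $V=H$. Let $f\in[0,1]$ have mean $a$. The claim for $Y$ follows from $|\mathbb E[fY]|\le\min(a,1-a)$.

For $Z$ we use the crossing argument of Karlin and Novikoff (1963). Let $W=(2\log2)Z/m(\Delta)$ and let $\Lambda$ be standard logistic, so that $\mathbb E|W|=\mathbb E|\Lambda|$. The logarithm of the ratio of their densities has the form
$$k_0-k_1x^2+\log\cosh(k_2x)+2\log\cosh(x/2),\qquad k_1>0,$$
which is concave in $x^2$. So the density of $|W|$ exceeds that of $|\Lambda|$ exactly on a bounded interval. Subtracting from a convex function $\chi$ its secant line over this interval shows that $\mathbb E\chi(|W|)\le\mathbb E\chi(|\Lambda|)$.

Taking $\chi(x)=(x-u)_++(-x-u)_+$ and using symmetry, we obtain
$$\mathbb E[fW]\le au+\mathbb E(W-u)_+\le au+\log(1+e^{-u}).$$
At $u=\log((1-a)/a)$ the right side is $H(a)$. The same bound holds for $-W$. ∎

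**Proof of Theorem 2.2.**

*General families.* Let $f=\mathbb E[F\mid X]$. The Gibbs variational inequality gives
$$fL_t+(1-f)L_{t'}\le\mathrm{kl}(f\|a)+\log\big(ae^{L_t}+(1-a)e^{L_{t'}}\big).$$
By Jensen's inequality, $G_0(F)\le H(a)-\mathbb EH(f)$. Conditioning on $X$ gives $|\mathbb E[FW]|\le\mathbb EH(f)\le H(a)$. Together these prove the claim for $V=H$.

*Poisson coordinates.* By conditioning, assume $F=F(X,W)$. By continuity of the formula in (3), we may replace $F$ by $F_\varepsilon=\varepsilon+(1-2\varepsilon)F$. Let $X^\tau$ be independent of $W$, with independent Poisson coordinates of means $\tau\mu_l$. For $x\in\mathbb N_0^p$, define
$$a_\tau(x)=\mathbb EF(x+X^\tau,W),\qquad z_\tau(x)=\mathbb E[WF(x+X^\tau,W)].$$
Abbreviate $a=a_\tau(x)$, $z=z_\tau(x)$ and $h_l=a_\tau(x+e_l)$. Each of these functions solves $\partial_\tau u=\mathcal Au$, where
$$\mathcal Au(x)=\sum_j\mu_j\big(u(x+e_j)-u(x)\big).$$
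For a smooth function $f$ of a vector $u$ of solutions, the chain rule gives
$$(\partial_\tau-\mathcal A)f(u)=-\sum_j\mu_j\,d_f\big(u(x+e_j),u(x)\big).$$

We apply this identity to the terms of
$$\Psi_\tau(x)=\tau\sum_l\mu_lK(a,h_l)+Q(a,z)-U(a).$$
The derivative of the explicit factor $\tau$, together with the term $-U(a)$, contributes
$$\sum_j\mu_j\big(\mathrm{kl}(h_j\|a)+d_U(h_j,a)\big)=U(a)\sum_j\mu_jc(a,h_j).$$
Lemma A.2 bounds the remaining terms, and we find
$$(\partial_\tau-\mathcal A)\Psi\le-\Psi\sum_j\mu_jc(a,h_j)-\tau\sum_{j,l}\mu_j\mu_l\,q(a,h_j,h_l). \tag{4}$$

Domination of $W$ gives $\Psi_0\le0$. Both $\Psi$ and the coefficients $c(a,h_j)$ are bounded for $\tau\le1$, since $\varepsilon\le F\le1-\varepsilon$. Put $S(\tau)=\sup_x\Psi_\tau(x)_+$. By (4), $\partial_\tau\Psi_\tau(x)\le CS(\tau)$ wherever $\Psi_\tau(x)>0$. Hence $S(\tau)\le C\int_0^\tau S$, and Grönwall's inequality gives $S=0$. The inequality $\Psi_1(0)\le0$ is the claim.

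*Infinitely divisible coordinates.* Fix $t,t'$. The Lévy–Khintchine formula (Sato, 1999, Theorems 8.1 and 25.17) provides measures $\nu_l$ of mass $v_l$ such that
$$\psi_l(u)=\int\frac{e^{uy}-1-uy}{y^2}\,\nu_l(dy).$$
This holds for imaginary $u$ and for real $u$ with $\psi_l(u)<\infty$, and the integrand is $u^2/2$ at $y=0$. By truncating and discretizing, approximate $\nu_l$ weakly by finitely supported measures with no atom at zero, so that the integrals at $u=t_l$ and $u=t_l'$ also converge.

The corresponding vectors $\xi^{(n)}$ are linear images of finitely many independent centered Poisson variables. They converge to $\xi$ in law with bounded second moments, so they can be coupled with $\xi$ to converge in $L^1$. Generate the Poisson variables from their conditional law given $X$ in this coupling, using fresh randomness. They are then independent of $W$.

Now $\langle t,\xi^{(n)}\rangle-\psi^{(n)}(t)$ is the log-likelihood ratio of a tilt of the Poisson vector, and it converges to $L_t$ in $L^1$. The same holds for $t'$. Apply the Poisson case, let $n\to\infty$, and take the supremum over $t,t'$. ∎

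**Proof of Theorem 2.1.** The inequality follows from Theorem 2.2 with $W=0$ and Lemma A.1. For Poisson coordinates, write $\mu_R=\sum_{l\in R}\mu_l$. The split $F=\mathbf 1\{X_R\ne0\}$ has $h_l=1$ on $R$ and $h_l=a$ elsewhere, so its gain is $\mu_R\log(1/a)=U(a)$.

Conversely, suppose $F$ attains equality, and define $\Psi_\tau(0)$ from $F$ itself, with $W=0$. If some $h_l$ is $0$ or $1$, it has that value for all $\tau>0$. So $\Psi_\tau(0)$ is differentiable in $\tau$, and it and its derivative are the limits of those for $F_\varepsilon$. It is nonpositive for all $\tau>0$ and vanishes at $\tau=1$, so its derivative vanishes there.

For $F_\varepsilon$, inequality (4) and $\Psi\le0$ give, at $(\tau,x)=(1,0)$,
$$\partial_\tau\Psi+\sum_{j,l}\mu_j\mu_l\,q(a,h_j,h_l)\le C|\Psi|.$$
Here $C$ stays bounded as $\varepsilon\to0$, because $c$ extends continuously to $b\in[0,1]$. In the limit, $q(a,h_l,h_l)=0$ whenever $0<h_l<1$. Lemma A.2 then gives $h_l\in\{0,a,1\}$ for all $l$.

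We cannot have both $h_j=0$ and $h_l=1$, as these assign different values to $F(e_j+e_l)$. Replacing $F$ by $1-F$ if necessary, assume that no $h_l$ is zero, and put $R=\{l:h_l=1\}$. Then $F=1$ on $\{X_R\neq0\}$ and $G_0(F)=\mu_R\log(1/a)$. Equality forces $1-a=e^{-\mu_R}=\mathbb P(X_R=0)$, so $F=0$ on $\{X_R=0\}$. ∎

## Appendix B. Proofs of the Results in Section 3

Constants $C$ do not depend on $p$, and $Z=\Delta Y+N$. By A1, uniformly in $l$ and $p$ as $u\to0$,
$$
\begin{gathered}
\psi_l''(u)=v_l(1+O(u)),\qquad \psi_l'(u)=v_lu(1+O(u)),\\
\psi_l(u)=\tfrac12v_lu^2(1+O(u)),\qquad \psi_l^*(v_lu)=\tfrac12v_lu^2(1+O(u)).
\end{gathered}\tag{5}
$$
The density of $X$ with respect to $P_0$ is $\pi=\frac12(e^{L_g}+e^{L_{-g}})$. By (5), $\mathbb E_0\pi^2\le C$. Since $P_0(L_t>u)\le e^{-u}$, the Cauchy–Schwarz inequality gives
$$\mathbb P(L_t>u)\le Ce^{-u/2}\quad\text{for every tilt }t. \tag{6}$$

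Suppose that $\max|u_l|\to0$, $\sum v_lu_l^2\to1$ and $\sum v_lu_lg_l\to\Delta'$. By (5), $\psi(Yg+yu)-\psi(Yg)\to y\Delta'Y+y^2/2$ for each real $y$. Thus, conditionally on $Y$,
$$\langle u,\xi\rangle\to\Delta'Y+N\quad\text{in law and with all moments}. \tag{7}$$
In particular, $L_{\pm yg/\Delta}\to\pm yZ-y^2/2$ jointly, and the Bayes error tends to $\Phi(-\Delta)$.

**Proof of Theorem 3.1.** Take $V=U$ in the infinitely divisible case and $V=H$ otherwise, so that $\gamma=V(1/2)=\max V$. It suffices to prove each claim along a further subsequence of any given subsequence.

*Step 1: lower bounds.* The tilts $\pm m(\Delta)g/\Delta$ give $\liminf\sup G\ge m(\Delta)^2/2$.

Under the hypotheses of (b), we also have $\liminf\sup G\ge\gamma$. In the Bernoulli case, use $F=X_l$. In the Poisson case, use $F=\mathbf 1\{X_R\ne0\}$, with tilts equal to $\log2$ and tending to $-\infty$ on $R$, and zero elsewhere. This gives
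$$G(F)\ge\log2\sum_{l\in R}\mathbb EX_l+\mu_R\big(2\,\mathbb P(X_R=0)-1\big)\to\log^22 .$$

*Step 2: influential coordinates carry no signal.* Let $F$ be as in the theorem, and assume $a\le1/2$ by symmetry. Put $\delta_l=\mathbb E[F\xi_l]/v_l$. Conditioning on $Y$ and using (5) gives $\mathbb E\langle\delta,\xi\rangle^2\le C\sum v_l\delta_l^2$. As $\sum v_l\delta_l^2=\mathbb E[F\langle\delta,\xi\rangle]$, Cauchy–Schwarz yields
$$\sum_lv_l\delta_l^2\le Ca.$$

Let $\eta=\max|g_l|^{1/2}$ and $J=\{l:|\delta_l|>\eta\}$. Then $\sum_Jv_lg_l^2\le C\eta^2\to0$. By (5) and Pinsker's inequality, both conditional laws of $X_J$ approach its law under $P_0$ in total variation. By the arithmetic-geometric mean inequality, the density $\rho$ of $X_J$ relative to that law satisfies
$$\rho\ge\exp\Big(-\tfrac12\sum_{l\in J}\big(\psi_l(g_l)+\psi_l(-g_l)\big)\Big)=1-o(1).$$
Define $d\tilde{\mathbb P}=\rho(X_J)^{-1}d\mathbb P$. Under $\tilde{\mathbb P}$, the vector $X_J$ has its $P_0$ law. Also $\tilde{\mathbb P}\le(1+o(1))\mathbb P$, so $\tilde{\mathbb P}-\mathbb P\to0$ in total variation.

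Split the sum (2) as $G=G_J+G_{J^c}$, and let $\tilde G_J$ denote $G_J$ computed under $\tilde{\mathbb P}$. We claim that
$$G_J\le\tilde G_J+o(1). \tag{8}$$
Indeed, let $\Gamma=FL_t+(1-F)L_{t'}$ with tilts supported on $J$. Only tilts with $\mathbb E\Gamma\ge0$ matter, and for these (6) gives $\mathbb E\Gamma_-\le\mathbb E\Gamma_+\le C$. Uniformly over them, $\tilde{\mathbb E}\Gamma_+=\mathbb E\Gamma_++o(1)$ by (6), while $\tilde{\mathbb E}\Gamma_-\le(1+o(1))\mathbb E\Gamma_-$. This proves (8).

*Step 3: the remaining coordinates.* By (5), $\mathbb E[(1-F)\xi_l]=-v_l(\delta_l+O(g_l^2))$, and by A2, $\sum v_lg_l^4\to0$.

Suppose $a\to0$. Then $G_J\to0$ by (8) and Theorem 2.2. In $G_{J^c}$, the first cell contributes at most $C\sqrt a$ by (6), and the second contributes $O(a)+o(1)$ by (5). This contradicts Step 1.

We may therefore assume that $a\to\alpha\in(0,1/2]$, $G_J\to\kappa\ge0$ and $\sum_{J^c}v_l\delta_l^2\to\sigma^2$. By (5),
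$$G(F)\to\kappa+\frac{\sigma^2}{2\alpha(1-\alpha)}. \tag{9}$$
If $\sigma>0$, assume also that $\sigma^{-1}\sum_{J^c}v_l\delta_lg_l\to\Delta'$. Cauchy–Schwarz gives $|\Delta'|\le\Delta$. If $\sigma=0$, set $\Delta'=0$.

*Step 4: applying Theorem 2.2.* Step 2 gives $\mathbb E|\mathbb P(Y=1\mid X_J)-\frac12|\to0$. From $(X_J,Y)$ and auxiliary randomness we can thus construct a uniform sign $Y'$, independent of $X_J$, with $\mathbb P(Y'\ne Y)\to0$.

If $\sigma>0$, put $T=\sigma^{-1}\sum_{J^c}\delta_l\xi_l$, so that $\mathbb E[FT]\to\sigma$. Given $Y$, this statistic is independent of $(X_J,Y')$. By (7), a randomized conditional quantile transform produces a standard normal $N$, independent of $(X_J,Y,Y')$, with $\mathbb E|T-\Delta'Y-N|\to0$. Hence $Z'=\Delta'Y'+N$ satisfies $\mathbb E[FZ']\to\sigma$.

Under $\tilde{\mathbb P}$, the pair $(Y',N)$ keeps its law and remains independent of $X_J$. The expectations of $F$, $FY'$ and $FZ'$ change by $o(1)$. So Theorem 2.2, Lemma A.3 and (8) give
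$$\kappa+\frac{4\gamma^2}{V(\alpha)}\limsup\,(\mathbb E[FY])^2\le V(\alpha), \tag{10}$$
$$\kappa\le(1-\omega^2)V(\alpha),\qquad\text{where }\omega=\frac{2\gamma\sigma}{m(\Delta')V(\alpha)}. \tag{11}$$
When $\sigma=0$, (11) follows from (10). In either case $\omega\le1$. Substituting into (9),
$$\lim G(F)\le(1-\omega^2)\gamma+\omega^2\,\frac{m(\Delta')^2}{2}\cdot\frac{V(\alpha)^2}{4\gamma^2\alpha(1-\alpha)}. \tag{12}$$
By Lemma A.1, the last fraction is at most one, with equality only at $\alpha=1/2$.

*Step 5: conclusion.* In case (b), Step 1 and (12) force $\omega=0$. Then $\kappa=\lim G(F)\ge\gamma$, and (10) gives $\mathbb E[FY]\to0$.

In case (a), they force $\omega=1$, $|\Delta'|=\Delta$ and $\alpha=1/2$. Thus $\sigma=m(\Delta)/2=\mathbb EZ'_+$, and
$$\mathbb E\big[\,|Z'|\,|F-\mathbf 1\{Z'>0\}|\,\big]=\mathbb EZ'_+-\mathbb E[FZ']\to0 .$$
So $F-\mathbf 1\{Z'>0\}\to0$ in probability, and $\mathrm{err}(F)\to\Phi(-\Delta)$.

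For Gaussian coordinates, (5) is exact and (7) needs no bound on $\max|u_l|$. We may take $J=\emptyset$. Then $\kappa=0$, the first term in (12) disappears, and the argument for (a) applies to every $\Delta>0$. ∎

**Proof of Theorem 3.2.** Write $I=I_\phi(X)$.

*Step 1: concentration.* Under $P_0$, the summands $\zeta_l=\psi_l^*(\xi_l)\ge0$ of $\phi(X)$ are independent. Chernoff's bound on each tail gives $P_0(\zeta_l>u)\le2e^{-u}$. Splitting at $\log p$,
$$\mathbb E_0\zeta_l^2\le(\log p)\,\mathbb E_0\zeta_l+C(\log p)^2/p.$$
With $\bar\phi=\mathbb E_0\phi(X)$, Cauchy–Schwarz now gives
$$\mathbb E|\phi(X)-\bar\phi|\le C(\bar\phi\log p+\log^2p)^{1/2}.$$
Moreover, $I=\mathbb E\phi(X)-\psi^*(\mathbb E\xi)=\mathbb E\phi(X)-o(1)$. By A3, $\bar\phi\sim I$ and $\phi(X)/I\to1$ in probability.

*Step 2: the limiting objective.* By (1), minimizing $f_s$ means maximizing $\mathbb E\Gamma_s(L_{t_1},L_{t_2})$, where
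$$\Gamma_s(u_1,u_2)=\phi(X)-M_s\big(\phi(X)-u_1,\phi(X)-u_2\big).$$
This function is nondecreasing in $u_1$, $u_2$ and $|s|$, and it lies between $(u_1+u_2)/2$ and $\max(u_1,u_2)$. For each fixed $A$,
$$\sup_{|u_1|,|u_2|\le A}\left|\Gamma_s(u_1,u_2)-\frac1\beta\log\frac{e^{\beta u_1}+e^{\beta u_2}}2\right|\to0\quad\text{in probability}. \tag{13}$$
For $0<\beta<\infty$, this follows from Step 1 and $(1-u/\phi(X))^s\to e^{\beta u}$. For $\beta=0$ and $\beta=\infty$ it follows by monotonicity in $|s|$, with the limit read as the average and the maximum respectively.

By (7) and (13), the value of $\mathbb E\Gamma_s$ at the tilts $\pm yg/\Delta$ tends to
$$\ell(y)=\beta^{-1}\mathbb E\log\cosh(\beta yZ)-y^2/2 .$$
So the near-minimizers in the theorem satisfy $\liminf\mathbb E\Gamma_s\ge\sup_y\ell(y)$.

*Step 3: part (a).* For $\beta=1$ we have $\mathbb E\log\pi\to\ell(\Delta)$. Let $\hat\pi=\frac12(e^{L_{t_1}}+e^{L_{t_2}})$. Replacing each $L_{t_j}$ by $\max(L_{t_j},-A)$ can only increase $\Gamma_s$, and by (6) the truncated variables are uniformly integrable. Hence (13) gives
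$$\mathbb E\log\pi-o(1)\le\mathbb E\Gamma_s\le\mathbb E\log(\hat\pi+e^{-A})+o(1).$$
By Jensen's inequality,
$$-o(1)\le\mathbb E\log\frac{\hat\pi+e^{-A}}{\pi}\le2\log\big(\mathbb E_0\sqrt{\hat\pi\pi}+e^{-A/2}\big).$$
As $A$ is arbitrary, $\mathbb E_0\sqrt{\hat\pi\pi}\to1$. The fitted mixture thus approaches the true mixture in total variation.

To separate the components we use three blocks of coordinates, as in Allman et al. (2009). By A2, the coordinates can be partitioned into three blocks, each with $\sum v_lg_l^2\to\Delta^2/3$. On block $i$, write the true component laws as $B_i\pm D_i$ and the fitted ones as $\hat B_i\pm\hat D_i$. By (7), the total variation norms $\|D_i\|$ are bounded away from zero.

The true mixture has marginal $B_i$ on one block and $B_i\otimes B_j+D_i\otimes D_j$ on two, and likewise for the fitted mixture. Therefore
$$\|\hat B_i-B_i\|\to0,\qquad\|\hat D_i\otimes\hat D_j-D_i\otimes D_j\|\to0\quad(i\ne j).$$
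The numbers $k_j=\|D_j\|^{-1}\int\mathrm{sign}(D_j)\,d\hat D_j$ are bounded. Integrating the second factor against $\mathrm{sign}(D_j)$ gives $\|k_j\hat D_i-D_i\|\to0$, and hence $k_ik_j\to1$ for all $i\ne j$. It follows that $k_1,k_2,k_3$ are within $o(1)$ of a common sign, which relabeling makes $+1$. So $\|\hat D_i-D_i\|\to0$ on every block, and taking products recovers the components.

Finally, the nearest-center split maximizes $\int F\,d(P_{t_1}-P_{t_2})$. Up to $o(1)$ it therefore maximizes $\int F\,d(P_g-P_{-g})=2\mathbb E[FY]$, so its error tends to the Bayes error.

*Step 4: part (b).* Suppose the centers recover the components along a subsequence. Then $e^{L_{t_1}}-e^{L_g}\to0$ in $L^1(P_0)$. Since $\mathbb E_0\pi^2\le C$ and $L_g$ is tight, $L_{t_1}-L_g\to0$ in probability. Likewise $L_{t_2}-L_{-g}\to0$. By (6), (13) and Fatou's lemma, $\limsup\mathbb E\Gamma_s\le\ell(\Delta)$, so $\Delta$ maximizes $\ell$.

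However,
$$\ell'(\Delta)=\mathbb E[Z\tanh(\beta\Delta Z)]-\Delta$$
is strictly increasing in $\beta\in[0,\infty]$. It vanishes at $\beta=1$, because $\mathbb E[Y\mid Z]=\tanh(\Delta Z)$. Hence $\beta=1$.

*Step 5: part (c).* We have $f_{-\infty}\le f_s\le2^{1/|s|}f_{-\infty}$ and $\inf f_{-\infty}\le I$. If $|s|/I\to\infty$, then
$$f_{-\infty}(\Theta)\le\inf f_{-\infty}+(2^{1/|s|}-1)I+o(1)=\inf f_{-\infty}+o(1).$$
The nearest-center split therefore has $G(F)\ge\mathbb E\phi(X)-f_{-\infty}(\Theta)=\sup G-o(1)$. ∎
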